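# Barren Plateaus of Matrix Product States from Orthogonality of Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomly initialized matrix product states have exponentially small gradients for a global loss, but not for a local one. Liu, Yu, Duan and Deng established this by a diagrammatic Weingarten calculation with many cases. We give short proofs of both of their theorems. The global theorem follows from a first moment and a norm bound. For the local theorem, we observe that the transfer matrices have orthogonal random entries, so that one trace formula covers every case. A separate estimate controls the normalization of the local loss, which the original calculation omits.

Methods from quantum many-body physics are increasingly used in machine learning. Matrix product states (MPS) are a prominent example, with applications to classification [1] and generative modeling [2]. Such a model can be trained from a random starting point only if its gradients there are not too small. For variational quantum circuits they are often exponentially small in the system size. This is called a barren plateau [3], and its occurrence depends on the locality of the loss [4].

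Liu, Yu, Duan and Deng [5] proved the corresponding dichotomy for periodic MPS. Building on Haferkamp *et al.* [6], they average two copies of the state and sum the resulting permutation diagrams. Their calculation has three cases, according to which part of the differentiated unitary is a design. For the local loss, each case splits again into on-site and off-site derivatives. Garcia *et al.* [7] extended this calculation by the same method, and related circuit models are treated in Ref. [8]. Closest to our approach, Barthel and Miao [9] obtain the local decay rate by diagonalizing a two-copy channel. Their analysis concerns Riemannian gradients on open chains with Haar-random tensors.

In this paper we prove both theorems of Ref. [5] in their original periodic setting. A trace of a product of matrices is a sum over closed index paths. In a suitable basis, different paths are orthogonal random variables, so their mean squares add. The idea is borrowed from the Pauli-basis analysis of random circuits [10, 11], which has also been applied to circuit gradients [12]. It is especially effective on a ring, because a closed path is determined by all but one of its steps. The differentiated site therefore needs no orthogonality, and the case analysis disappears.

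***Notation and framework.***—Let $n,d,D\ge2$ and $N=Dd$. Site $s$ of a ring carries a unitary $U^{(s)}$ on $\mathbb C^D\otimes\mathbb C^d$. With $J=(j_1,\dots,j_n)$, the state is

$$
|\psi\rangle=\sum_J\operatorname{Tr}(A_J)|J\rangle,\qquad A_J=A^{(1)}_{j_1}\cdots A^{(n)}_{j_n},\qquad A^{(s)}_j=(I\otimes\langle j|)\,U^{(s)}(I\otimes|0\rangle).
$$

Each $U^{(s)}$ is a product of gates $\exp(\mathrm i\theta_k^{(s)}G_k^{(s)})$ with fixed Hermitian generators and independent random angles. Fix an angle $\theta^{(i)}_k$, call its generator $G$, and let $\partial$ be the derivative with respect to it. Splitting the product at this gate gives

$$
U^{(i)}=U_-U_+,\qquad \partial U^{(i)}=\mathrm i\,U_-GU_+ ,
$$

with $U_-$ and $U_+$ independent. As in the calculations of Ref. [5], every $U^{(s)}$ and at least one of $U_\pm$ is a unitary 2-design, meaning that its first two moments equal those of the Haar measure. We write $\|\cdot\|$ for the vector or operator norm and $\|\cdot\|_2$ for the Frobenius norm. Constants in $\mathcal O(\cdot)$ do not depend on $n$ or on the positions of the sites.

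We use the Schur orthogonality relations for a 2-design $U$. The first is

$$
\mathbb E\,U_{pq}\overline{U_{p'q'}}=\delta_{pp'}\delta_{qq'}/N. \tag{1}
$$

For Hermitian $X$ and traceless Hermitian $Y$, it shows that $\operatorname{Tr}(YUXU^\dagger)$ has mean zero. For two such pairs, the second relation is

$$
\mathbb E\big[\operatorname{Tr}(YUXU^\dagger)\operatorname{Tr}(Y'UX'U^\dagger)\big]=\frac{\operatorname{Tr}(YY')}{N^2-1}\Big(\operatorname{Tr}(XX')-\frac{\operatorname{Tr}X\operatorname{Tr}X'}{N}\Big). \tag{2}
$$

***Presence of barren plateaus for the global loss.***—Let $|\phi\rangle$ be any unit vector and let $\mathcal L_g=1-|\langle\phi|\psi\rangle|^2$.

**Theorem 1.** *For every parameter and every $\epsilon>0$,*

$$
\Pr\big(|\partial\mathcal L_g|>\epsilon\big)\le\epsilon^{-2}\,\mathbb E(\partial\mathcal L_g)^2\le4D^2\|G\|^2\,\epsilon^{-2}d^{-n}.
$$

*Proof.* We have $\sum_jA_j^\dagger A_j=I$ at every site and $\sum_j(\partial A_j)^\dagger\partial A_j\le\|G\|^2I$ at site $i$. Summing over $j_1,\dots,j_n$ in turn gives $\sum_J(\partial A_J)^\dagger\partial A_J\le\|G\|^2I$. Since $|\operatorname{Tr}B|^2\le D\operatorname{Tr}(B^\dagger B)$, it follows that

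$$
\|\partial\psi\|\le D\|G\|. \tag{3}
$$

Hence $|\partial\mathcal L_g|\le2D\|G\|\,|\langle\phi|\psi\rangle|$. Expand the overlap over the $D^n$ closed paths $\alpha$, with $\alpha_{n+1}=\alpha_1$:

$$
\langle\phi|\psi\rangle=\sum_{J,\alpha}\langle\phi|J\rangle\prod_{s=1}^n\big(A^{(s)}_{j_s}\big)_{\alpha_s\alpha_{s+1}}.
$$

By Eq. (1) and independence, the products are mutually orthogonal and each has mean square $N^{-n}$. Thus $\mathbb E|\langle\phi|\psi\rangle|^2=D^nN^{-n}=d^{-n}$. Markov's inequality finishes the proof. ∎

The proof needs only that each $U^{(s)}$ be a 1-design, and it assumes nothing about $U_\pm$. The overlap computation expresses the known fact that a random MPS is maximally mixed on average [13]. The general link between concentration of a loss and small gradients is developed in Ref. [14].

***Absence of barren plateaus for the local loss.***—Let $O$ be a traceless Hermitian operator acting on site $m$, and put

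$$
F=\langle\psi|O|\psi\rangle,\qquad Z=\langle\psi|\psi\rangle,\qquad\mathcal L_l=F/Z.
$$

Reference [5] states its theorem for $\mathcal L_l$ and carries out the proof for $F$. We treat both. Let $r=(i-m)\bmod n$, so that the distance on the ring is $\Delta=\min(r,n-r)$, and set

$$
\eta=\frac{d(D^2-1)}{N^2-1}<\frac1d .
$$

A lower bound must exclude trivial parameters, such as those with $G\propto I$. For $i\ne m$, call the parameter *idle* if the channel $X\mapsto\sum_jA_jXA_j^\dagger$ of site $i$ has zero derivative almost surely. For $i=m$, call it idle if this holds for the operator $\sum_{j,j'}O_{j'j}A_{j'}^\dagger A_j$.

**Theorem 2.** *(a) The derivative $\partial F$ has mean zero, and*

$$
\operatorname{Var}(\partial F)\le4D^2\|G\|^2\operatorname{Tr}(O^2)\,\eta^r=\mathcal O(d^{-\Delta}). \tag{4}
$$

*Moreover, $\operatorname{Var}(\partial F)=\Gamma\eta^r+\mathcal O(\eta^n)$. Here $\Gamma$ is an average over site $i$ alone, does not depend on $n$, and is positive unless the parameter is idle. If both $U_\pm$ are 2-designs, then*

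$$
\operatorname{Var}(\partial F)=\operatorname{Tr}(O^2)\,\frac{2N\operatorname{Tr}(G^2)-2(\operatorname{Tr}G)^2}{d\,(dD^2+1)(N^2-1)}\,\big(\eta^r+dD^2\eta^n\big). \tag{5}
$$

*(b) If at least one $U^{(h)}$ is Haar distributed, then $\mathbb E(\partial\mathcal L_l-\partial F)^2=\mathcal O(\eta^n)$. Consequently $\operatorname{Var}(\partial\mathcal L_l)=\mathcal O(d^{-\Delta})$, and $\operatorname{Var}(\partial\mathcal L_l)\to\Gamma\eta^r$ as $n\to\infty$ at fixed $r$. For arbitrary 2-designs, the same holds with $\partial\mathcal L_l$ set to zero on the event $Z<1/2$, which has probability at most $4\eta^n$.*

*Proof.* We outline the argument, which is written in full in the Supplementary Material. The derivative $\partial F$ is the trace of a product of $n$ independent transfer matrices. By Eq. (2), the undifferentiated ones have orthogonal entries. The variance is therefore the same trace with every entry replaced by its mean square. The differentiated channel has traceless output, and each site multiplies the total traceless weight by $\eta$. This gives (a). Part (b) follows from the concentration of $Z$ and a bound on the conditional mean of $1/Z$. ∎

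At fixed $r$ the variance of a non-idle derivative has a positive limit, so there is no barren plateau. Equations (4) and (5) make explicit the scaling $\operatorname{Tr}(O^2)P(D,d)/Q(D,d)$ of Ref. [5]. The decay is governed by the directed distance $r$, so parameters just on the other side of the observable have variance $\mathcal O(\eta^n)$. On open chains, the gradients on that side vanish exactly [9].

Some qualification in (b) is unavoidable, because under a 2-design $\mathcal L_l$ may be undefined with positive probability. For example, take $D=d=2$ and uniformly random Clifford unitaries. If $U^{(1)}=\sigma_z\otimes I$ and all other unitaries are the identity, then $\psi=0$.

***Discussion and conclusion.***—Both theorems reduce to adding the mean squares of orthogonal paths. For the global loss the paths run through bond vectors, and first moments suffice. For the local loss they run through bond operators. Equation (2) carries the same information as the second-moment Weingarten formula, but in an operator basis it has a single term. This removes the signed sums over permutations and the separate derivations for the two factors of the differentiated unitary. No Cauchy–Schwarz inequality for tensor networks is needed, and no two-copy channel has to be diagonalized.

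---

# Supplementary Material

## I. Proof techniques

### A. Unitary designs

Equations (1) and (2) are Schur orthogonality for two irreducible representations of $U(N)$. The first is $\mathbb C^N$. The second is conjugation on the traceless matrices, which has dimension $N^2-1$. The bracket in Eq. (2) is the inner product of the traceless parts of $X$ and $X'$.

### B. Matrices with orthogonal entries

A real random matrix $T$ has *orthogonal entries* if $\mathbb E\,T_{ab}T_{a'b'}=0$ whenever $(a,b)\ne(a',b')$. For any $T$, write $\mu(T)_{ab}=\mathbb E\,T_{ab}^2$.

**Lemma 1.** *Let $T_1,\dots,T_n$ be independent bounded real square matrices, with $n\ge2$. If all have orthogonal entries, then so does their product, and $\mu(T_1\cdots T_n)=\mu(T_1)\cdots\mu(T_n)$. If all but at most one have orthogonal entries, then*

$$
\mathbb E\big(\operatorname{Tr}T_1\cdots T_n\big)^2=\operatorname{Tr}\big[\mu(T_1)\cdots\mu(T_n)\big].
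$$

*Proof.* If $R$ has orthogonal entries and is independent of $T$, then

$$
\mathbb E\,(TR)_{ac}(TR)_{a'c'}=\delta_{cc'}\sum_b\mathbb E[T_{ab}T_{a'b}]\,\mu(R)_{bc}.
$$

The first claim follows by induction. For the second, cycle the exceptional factor $T$ to the front and let $R$ be the product of the others. Then set $a=c$ and $a'=c'$, and sum. ∎

## II. Proof of Theorem 2

Label the sites so that $m=1$ and $i=r+1$.

### A. Transfer matrices

Let $P_0=I/\sqrt D,P_1,\dots,P_{D^2-1}$ be an orthonormal basis of Hermitian $D\times D$ matrices, and let $X_b=P_b\otimes|0\rangle\langle0|$. For Hermitian $Q$ on $\mathbb C^d$, define

$$
T_s(Q)_{ab}=\operatorname{Tr}\big[(P_a\otimes Q)\,U^{(s)}X_bU^{(s)\dagger}\big],\qquad T_s=T_s(I).
$$

This real matrix represents the map $X\mapsto\sum_{j,j'}Q_{j'j}A_jXA_{j'}^\dagger$ of site $s$. The linear map $X\mapsto AXB^\dagger$ has trace $\operatorname{Tr}A\;\overline{\operatorname{Tr}B}$, so

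$$
F=\operatorname{Tr}[T_1(O)T_2\cdots T_n],\qquad Z=\operatorname{Tr}[T_1T_2\cdots T_n]. \tag{S1}
$$

Row $0$ of $T_s$ is the constant $(1,0,\dots,0)$. In the other rows of $T_s$, and in all rows of $T_1(O)$, the operator $P_a\otimes Q$ is traceless. By Eqs. (1) and (2), these entries are centered and mutually orthogonal. Thus $T_s$ and $T_1(O)$ have orthogonal entries. With $w_b=1-\delta_{b0}/d$ and $S=\mu(T_s)$, Eq. (2) gives

$$
\mu(T_1(O))_{ab}=\frac{\operatorname{Tr}(O^2)\,w_b}{N^2-1},\qquad S_{0b}=\delta_{0b},\qquad S_{ab}=\frac{d\,w_b}{N^2-1}\quad(a\ne0). \tag{S2}
$$

Since $1-\eta=(d-1)(dD^2+1)/(N^2-1)$, induction on $t\ge1$ gives, for $a,b\ne0$,

$$
(S^t)_{00}=1,\qquad(S^t)_{0b}=0,\qquad(S^t)_{a0}=\frac{1-\eta^t}{dD^2+1},\qquad(S^t)_{ab}=\frac{\eta^t}{D^2-1}. \tag{S3}
$$

At the differentiated site,

$$
\partial T_i(Q)_{ab}=\operatorname{Tr}\Big\{U_-^\dagger(P_a\otimes Q)U_-\;\mathrm i\big[G,U_+X_bU_+^\dagger\big]\Big\},\qquad|\partial T_i(Q)_{ab}|\le2\|G\|\,\|Q\|_2, \tag{S4}
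$$

where the bound is the Cauchy–Schwarz inequality.

### B. Mean and variance of the derivative

If $r\ge1$, then $\mathbb E\,\partial F=0$ because $\mathbb E\,T_1(O)=0$. If $r=0$, one of the two independent factors in Eq. (S4) with $Q=O$ has mean zero, so again $\mathbb E\,\partial F=0$.

Now apply Lemma 1 to $\partial F$, with the differentiated matrix as the exceptional factor. The result is

$$
\operatorname{Var}(\partial F)=\eta^r\operatorname{Tr}\big(KS^{\,n-r-1}\big),\qquad
K_{ab}=\begin{cases}\mathbb E\big(\partial T_i(O)_{ab}\big)^2,&r=0,\\[4pt]\dfrac{\operatorname{Tr}(O^2)}{d(D^2-1)}\displaystyle\sum_{c\ne0}\mathbb E\big((\partial T_i)_{cb}\big)^2,&r\ge1.\end{cases} \tag{S5}
$$

For $r=0$ this is immediate. For $r\ge1$ we must check that $\mu(T_1(O))\,S^{r-1}\mu(\partial T_i)=\eta^rK$. Every column $v$ of $\mu(\partial T_i)$ has $v_0=0$, because row $0$ of $T_i$ is constant. By Eq. (S2), $S$ preserves this property and multiplies $\sum_cv_c$ by $\eta$. The matrix $\mu(T_1(O))$ sends such a vector to the constant vector with entries $\eta\operatorname{Tr}(O^2)\sum_cv_c/[d(D^2-1)]$, as required.

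All of part (a) can be read from Eq. (S5).

*Upper bound.* By Eq. (S4), $0\le K_{ab}\le4\|G\|^2\operatorname{Tr}(O^2)$. Each of the $D^2$ rows of $S^t$ sums to at most $1$. This proves Eq. (4).

*Limit.* By Eq. (S3), $\operatorname{Var}(\partial F)=\Gamma\eta^r+\mathcal O(\eta^n)$ with

$$
\Gamma=K_{00}+\frac1{dD^2+1}\sum_{b\ne0}K_{0b}.
$$

For $r\ge1$, $\Gamma$ vanishes exactly when $\partial T_i=0$ almost surely. For $r=0$, it vanishes exactly when row $0$ of $\partial T_i(O)$ is zero almost surely. These are the idle cases.

*Closed form.* Suppose both $U_\pm$ are 2-designs. Let $Y$ run over an orthonormal Hermitian basis of the $N\times N$ matrices, and let $g_p$ be the eigenvalues of $G$. The squared Frobenius norm of the map $[G,\cdot\,]$ is

$$
c_G=\sum_Y\|[G,Y]\|_2^2=\sum_{p,q}(g_p-g_q)^2=2N\operatorname{Tr}(G^2)-2(\operatorname{Tr}G)^2.
$$

Also, $\|[G,W]\|_2^2=\sum_Y\big(\operatorname{Tr}(\mathrm i[G,Y]W)\big)^2$ for Hermitian $W$. When $P_a\otimes Q$ is traceless, we apply Eq. (2) first to $U_-$ and then to $U_+$ and obtain

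$$
\mathbb E\big(\partial T_i(Q)_{ab}\big)^2=\frac{\operatorname{Tr}(Q^2)}{N^2-1}\,\mathbb E\big\|[G,U_+X_bU_+^\dagger]\big\|_2^2=\frac{c_G\operatorname{Tr}(Q^2)\,w_b}{(N^2-1)^2}.
$$

Hence $K_{ab}=c_G\operatorname{Tr}(O^2)w_b/(N^2-1)^2$ for every $r$. For every $t\ge0$, the row sums of $S^t$ give

$$
\sum_{a,b}w_b(S^t)_{ba}=1-\frac1d+(D^2-1)\frac{1+dD^2\eta^t}{dD^2+1}=\frac{N^2-1}{d(dD^2+1)}\big(1+dD^2\eta^{t+1}\big).
$$

Taking $t=n-r-1$ yields Eq. (5). This proves part (a), which is the part calculated in Ref. [5].

### C. The normalization

Part (b) requires one further estimate.

**Lemma 2.** *If $U^{(h)}$ is Haar distributed and all other unitaries are fixed, then $\mathbb E\,Z^{-1}\le(N-1)/(d-1)$.*

*Proof.* Write $U=U^{(h)}$. For a nonzero $D\times D$ matrix $B$, put $p(B)=\|B\|_2^2/D$ and

$$
z(B)=\big(\operatorname{Tr}A^{(h)}_jB\big)_j=\sum_{\alpha=1}^Dz_\alpha\in\mathbb C^d,\qquad z_\alpha=(\langle\alpha|\otimes I)\,U\,(B|\alpha\rangle\otimes|0\rangle).
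$$

Choose $\alpha$ with $\|B|\alpha\rangle\|^2\ge p(B)$. Let $u\in U(d)$ be an independent Haar unitary, and multiply $U$ on the left by $|\alpha\rangle\langle\alpha|\otimes I+(I-|\alpha\rangle\langle\alpha|)\otimes u$. This preserves the law of $U$. It replaces $z$ by $z_\alpha+u(z-z_\alpha)$, a uniform point on a sphere centered at $z_\alpha$.

The mean of $\|x\|^{-2}$ over a sphere in $\mathbb R^{2d}$ is at most its value at the center. Indeed, $(\|x\|^2+\tau)^{-1}$ has nonpositive Laplacian when $d\ge2$, and it increases to $\|x\|^{-2}$ as $\tau\downarrow0$.

The ratio $\|z_\alpha\|^2/\|B|\alpha\rangle\|^2$ is the weight of $d$ coordinates of a uniform unit vector in $\mathbb C^N$. It has the $\mathrm{Beta}(d,N-d)$ law, so its reciprocal has mean $(N-1)/(d-1)$. Therefore

$$
\mathbb E\|z(B)\|^{-2}\le\mathbb E\|z_\alpha\|^{-2}\le\frac{N-1}{(d-1)\,p(B)}.
$$

Finally, let $B_\nu$ list the nonzero cyclic products of matrices on the other $n-1$ sites, indexed by their physical labels. Then $Z=\sum_\nu\|z(B_\nu)\|^2$ and $\sum_\nu p(B_\nu)=1$. By Cauchy–Schwarz, $Z^{-1}\le\sum_\nu p(B_\nu)^2\|z(B_\nu)\|^{-2}$. Taking expectations proves the lemma. ∎

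Let $M_s$ be the block of $T_s$ with $a,b\ne0$, and let $R_s=M_{s+1}\cdots M_nM_1\cdots M_{s-1}$. Since $T_s$ is block triangular, Eq. (S1) gives

$$
Z-1=\operatorname{Tr}(M_sR_s)\quad\text{for every }s,\qquad\partial Z=\operatorname{Tr}(\partial M_i\,R_i).
$$

Lemma 1 and Eq. (S3) yield

$$
\mathbb E\|R_s\|_2^2=(D^2-1)\eta^{n-1},\qquad\mathbb E(Z-1)^2=\eta^n. \tag{S6}
$$

The second identity recovers the norm concentration of Ref. [6].

Differentiating $F=Z\mathcal L_l$ gives $\partial\mathcal L_l-\partial F=(1-Z)\,\partial\mathcal L_l-\mathcal L_l\,\partial Z$. Here $|\mathcal L_l|\le\|O\|$, and by Eq. (3),

$$
|\partial\mathcal L_l|=\frac2Z\,\big|\operatorname{Re}\langle\psi|(O-\mathcal L_l)|\partial\psi\rangle\big|\le4D\|O\|\|G\|\,Z^{-1/2}.
$$

The entries of $M_s$ and $\partial M_i$ are at most $\sqrt d$ and $2\sqrt d\,\|G\|$ in modulus. So whenever $Z>0$, for any site $h$,

$$
|\partial\mathcal L_l-\partial F|\le4D^3\sqrt d\,\|O\|\|G\|\,\big(Z^{-1/2}\|R_h\|_2+\|R_i\|_2\big). \tag{S7}
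$$

Suppose $U^{(h)}$ is Haar distributed. Then $Z>0$ almost surely by Lemma 2. Since $R_h$ does not involve $U^{(h)}$, we may average over this unitary first. Lemma 2 and Eq. (S6) then show that the right side of Eq. (S7) has mean square $\mathcal O(\eta^n)$.

For arbitrary 2-designs, Eq. (S7) gives the same estimate on the event $Z\ge1/2$. By Eq. (S6), the complementary event has probability at most $4\eta^n$. On that event $|\partial F|\le2D\|O\|\|G\|$ by Eq. (3), so it also contributes $\mathcal O(\eta^n)$.

In both settings, the standard deviations of $\partial\mathcal L_l$ and $\partial F$ differ by $\mathcal O(\eta^{n/2})$. Together with part (a), this proves part (b). ∎

## III. A faster rate for the global loss

This section is not needed for either theorem. An intermediate estimate in Ref. [5] bounds the global variance by $\mathcal O(\lambda^n)$, where $\lambda=(D+1)/[d(N-1)]\le1/d$. Equation (2) gives a slightly better rate:

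$$
\mathbb E(\partial\mathcal L_g)^2\le4D^4\|G\|^2\kappa^{n-1},\qquad\kappa=\frac1{d^2}+\frac D{N^2-1}<\frac{D(D+1)}{N^2-1}<\lambda. \tag{S8}
$$

To see this, label the sites so that $i=1$, and define

$$
B_{j_1\dots j_s}=\sum_{j_{s+1},\dots,j_n}\langle\phi|J\rangle\,A^{(s+1)}_{j_{s+1}}\cdots A^{(n)}_{j_n},\qquad q_s=\sum_{j_1,\dots,j_s}\|B_{j_1\dots j_s}\|_2^2 .
$$

Then $q_n=D$. Since $\langle\phi|\psi\rangle=\sum_j\operatorname{Tr}(A_j^{(1)}B_j)$, Cauchy–Schwarz gives $|\partial\mathcal L_g|\le2D\|G\|q_1$.

Fix the sites after $s$, and let $\nu$ run over $(j_1,\dots,j_{s-1})$. The matrix $\rho$ with blocks $\rho_{jj'}=\sum_\nu B_{\nu j}B_{\nu j'}^\dagger$ is positive semidefinite and has trace $q_s$. Expand it as $\rho=\sum_aW_a\otimes Q_a^{\mathsf T}$, where the $Q_a$ form an orthonormal Hermitian basis with $Q_0=I/\sqrt d$. Then $\sum_a\|W_a\|_2^2\le q_s^2$ and

$$
q_{s-1}=\sum_a\operatorname{Tr}\big[(I\otimes Q_a)\,U^{(s)}(W_a\otimes|0\rangle\langle0|)\,U^{(s)\dagger}\big].
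$$

The term $a=0$ equals $q_s/d$. By Eqs. (1) and (2), the others are centered and orthogonal, with mean squares at most $D\|W_a\|_2^2/(N^2-1)$. Hence $\mathbb E\,q_{s-1}^2\le\kappa\,\mathbb E\,q_s^2$. Iterating from $s=n$ down to $s=2$ proves Eq. (S8).
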